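\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{A Full Multigrid Method for Simple and Degenerate Eigenpairs of Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a full multigrid method for variational semilinear eigenvalue problems of at most cubic growth. It requires a fixed, sufficiently fine coarse space and any linear-cost solver that contracts uniformly in the energy norm. Let $N$ be the dimension and $\eta$ the approximation order of the finest space, so that $\eta\simeq h$ for linear elements under full regularity. From a good coarse approximation of a nondegenerate eigenpair, $\mathcal O(N)$ operations give the error $\mathcal O(\eta)$ in the energy norm and $\mathcal O(\eta^2)$ in $L^2$ and in the eigenvalue. For holomorphic nonlinearities, including that of the rotating Gross--Pitaevskii equation, neither nondegeneracy nor an initial guess is needed. For large $N$, $\mathcal O(N)$ operations locate every connected component of the set of eigenpairs that meets a prescribed ball, and give its energy up to $\mathcal O(\eta^2)$. The eigenpair errors are of optimal order on Morse--Bott components and of H\"older order on the others. Work is counted in exact arithmetic, and the constant in the second work bound is large.
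\end{abstract}

\section{Introduction}

Nonlinear eigenvalue problems describe the stationary states of many models in quantum physics, the Gross--Pitaevskii equation (GPE) being the standard example. Their eigenpairs are often not isolated. Symmetries produce continua of solutions, and solution branches meet when a parameter varies. It is natural to ask whether such eigenpairs can still be computed with work proportional to the number of unknowns.

For a simple eigenvalue, Jia, Xie, Xie and Xu \cite{JXXX} combined the multilevel correction method \cite{Xie,XX} with inexact multigrid solves. Consider linear elements under full regularity, with coarsest and finest mesh sizes $H$ and $h$. Their Theorem 3.2 gives the algebraic error $\mathcal O(h)$ in the energy norm, and $\mathcal O(Hh)$ in $L^2$ and in the eigenvalue, whereas the discretization error of the last two is $\mathcal O(h^2)$. It assumes error estimates for Galerkin approximations in subspaces. It also assumes $\beta\gamma^p<1$, where $\beta$ is the refinement index, $\gamma$ the contraction number and $p$ the number of corrections per level.

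The dependence of the work on the inner nonlinear iteration was later removed for the GPE in \cite{XXZ}. The Newton multigrid method of \cite{XXY} treats ground states with a convex nonlinearity. It reaches the error $\mathcal O(h)$, with the linearized problems assumed to be solved at linear cost. A Riemannian multilevel method is shown to converge globally in \cite{EPPSV}. For gradient methods, \cite{FHT} ties linear convergence to the structure of the set of ground states and obtains sublinear rates in the degenerate case. The classical route to optimal $L^2$ errors uses a solver that contracts in $L^2$ \cite{BD,Hack}. Such contraction results, including the recent ones in \cite{LLWX}, use elliptic regularity and sufficiently many smoothing steps. Multiple solutions have been computed by homotopy \cite{ABSW}, deflation \cite{FBB} and multilevel methods \cite{HLL}. We know of no earlier linear work bound that covers arbitrarily degenerate eigenpairs or the global search for them.

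This paper extends the theorem of \cite{JXXX} in two ways. In both, the coarse space must be sufficiently fine.
\begin{enumerate}
\item For a nondegenerate eigenpair and a continuously differentiable nonlinearity (Assumption A1), Theorem \ref{thm:fmg} replaces $\mathcal O(Hh)$ by $\mathcal O(h^2)$, and gives the corresponding bound without elliptic regularity. The condition $\beta\gamma^p<1$ is dropped and the Galerkin estimates are proved. The linear solver need only contract in the energy norm.
\item For a holomorphic nonlinearity (Assumption A2), our main result, Theorem \ref{thm:all}, removes the simplicity assumption and the initial guess. For small $h$, it finds every connected component of eigenpairs that meets a given ball. Under full regularity the energy error is $\mathcal O(h^2)$, however degenerate the component is. In particular, the global minimum of the rotating Gross--Pitaevskii energy is computed to this accuracy.
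\end{enumerate}
In both cases the work is linear (Theorem \ref{thm:work}).

Several ingredients are known. We reduce the problem to finitely many variables by the Lyapunov--Schmidt method; see \cite{BRR,CT} for its use with finite elements. Combining a Newton-like step on a small subspace with a fixed point step on its complement is in the spirit of \cite{SK}. Iterating more often on coarser levels comes from cascadic multigrid \cite{BoD}. Multilevel interpolation in a parameter comes from \cite{Hein,TJWG}, and the final polynomial system is handled by \cite{Ren}. What we add is a fine-to-coarse sweep that turns energy contraction into optimal $L^2$ accuracy, and its use to compute the whole reduced equation to second order with linear work.

Section 2 contains the setting and the assumptions. The algorithms, their errors and their work are treated in Section 3. Section 4 verifies the assumptions in examples, and Section 5 discusses the limitations.

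\section{Finite element method for the nonlinear eigenvalue problem}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope and $V=H_0^1(\Omega)^M$; the scalar case is $M=1$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ inner product and norm. Put $a(w,v)=(\mathcal A\nabla w,\nabla v)$ and $\|v\|_a^2=a(v,v)$, where $\mathcal A$ is symmetric, bounded and uniformly positive definite. We seek $(\lambda,u)\in\R\times V$ with
\begin{equation}\label{eq:evp}
a(u,v)+(F(u),v)=\lambda(u,v)\quad\forall v\in V,\qquad (u,u)=1.
\end{equation}
The problem in \cite{JXXX} corresponds to $F(u)=f(\cdot,u)$.

\medskip\noindent\textbf{Assumption A1.} There is $\cF\in C^2(V)$ with $\cF'(u)v=(F(u),v)$. For $u$ in any bounded subset of $V$, $\cF''(u)$ is uniformly continuous in $u$, and
\[
\|F(u)\|_0\le C_f,\qquad |\cF''(u)(w,v)|\le C_f\|w\|_0\|v\|_a\quad\forall w,v\in V .
\]

The last bound is a local, differential form of Assumption A in \cite{JXXX}. Since $\cF''(u)$ is symmetric, it gives both $\|F'(u)w\|_{V'}\le C_f\|w\|_0$ and $\|F'(u)w\|_0\le C_f\|w\|_a$. The next assumption is used only from Section \ref{sec:deg} on.

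\medskip\noindent\textbf{Assumption A2.} $\cF$ extends holomorphically to the complexification of $V$, and A1 holds on its bounded subsets. Here $(\cdot,\cdot)$ is extended bilinearly, and norms are the usual complex Hilbert norms.

\medskip
Let $V_H=V_0\subset V_1\subset\cdots\subset V$ be finite element spaces with dimensions $N_k$ and Ritz projections $P_k$. The computation uses the levels $0,\dots,n$. Define $T:V'\to V$ by $a(T\chi,v)=\chi(v)$. We fix $\beta>1$ and positive numbers $\eta_k\to0$ with
\begin{equation}\label{eq:eta}
\sup_{\|\chi\|_0=1}\|(I-P_k)T\chi\|_a\le\eta_k,\qquad \eta_{k}\le\beta\eta_{k+1}.
\end{equation}
Such numbers exist whenever $\bigcup_kV_k$ is dense in $V$. For uniform refinement, convex $\Omega$ and Lipschitz $\mathcal A$, one can take $\eta_k=Ch_k$.

\medskip\noindent\textbf{Assumption S.} There are $\theta\in(0,1)$ and procedures $MG_k:V_k'\to V_k$, $k\ge1$, not necessarily linear, such that
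\[
\|P_kT\chi-MG_k(\chi)\|_a\le\theta\|P_kT\chi\|_a .
\]

A \emph{cycle} applies $MG_k$ to the current residual and adds the result to the current iterate. The standard V-cycle is an example \cite{BP}.

We treat an eigenpair as an element $x=(\lambda,u)$ of the Hilbert space $X=\R\times V$, with inner product $\langle\cdot,\cdot\rangle$ and
\[
\|x\|^2=|\lambda|^2+\|u\|_a^2,\qquad \|x\|_0^2=|\lambda|^2+\|u\|_0^2 .
\]
Fix $C_P\ge1$ with $\|x\|_0\le C_P\|x\|$. The orthogonal projection onto $X_k=\R\times V_k$ is again denoted by $P_k$, and $\Pi=P_0$. The Aubin--Nitsche argument gives
\begin{equation}\label{eq:AN}
\|y\|_0\le\eta_k\|y\|\qquad\text{if }P_ky=0 .
\end{equation}
The energy and the Lagrangian are
\[
E(u)=\tfrac12a(u,u)+\cF(u),\qquad \cL(x)=E(u)+\tfrac\lambda2\big(1-(u,u)\big).
\]
The gradient of $\cL$ in $X$ is $R=I-K$, where
\[
K(x)=\Big(\lambda+\tfrac12\big((u,u)-1\big),\ T\big(\lambda u-F(u)\big)\Big).
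\]
The set of eigenpairs is $\cS=\{x\in X:R(x)=0\}$. The finite element eigenpairs on level $k$ are the $x\in X_k$ with $P_kR(x)=0$. An eigenpair $x$ is \emph{nondegenerate} if $R'(x)$ is invertible.

Fix $\rho>0$. We are interested in the eigenpairs with $\|x\|\le\rho$. We have
\[
K'(x)(\mu,w)=\big(\mu+(u,w),\ T(\mu u+\lambda w-F'(u)w)\big).
\]
Hence A1 and \eqref{eq:eta} yield a constant $L\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, both independent of the meshes, such that for $\|x\|,\|x'\|\le\rho+2$
\begin{gather}
\|K'(x)y\|\le L\|y\|_0,\qquad \|K'(x)-K'(x')\|\le\omega(\|x-x'\|),\label{eq:K1}\\
\|(I-P_k)K(x)\|\le L\eta_k,\qquad \|(I-P_k)K'(x)y\|\le L\eta_k\|y\|.\label{eq:K2}
\end{gather}
Under A2 we choose $L$ and $\omega$ so that these bounds hold for complex arguments. By \eqref{eq:K1}, the self-adjoint operator $K'(x)$ is compact.

Constants $C$ may depend on the data, on the parameters fixed in Section \ref{sec:red} and on the coarse level. They never depend on $n$, $k$, or the quantities $p$ and $\xi$ introduced below.

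\section{Full multigrid algorithm}

\subsection{Reduction to the coarse space}\label{sec:red}

Fix a threshold $\sigma\in(0,\frac12]$. Let $m_*\ge1$ be the largest dimension of a subspace of $X$ on which $\|y\|\le2L\|y\|_0$. It is finite by Rellich's theorem. Put $\kappa=(1-\theta)/4$, choose $r\in(0,1]$ with $\omega(r)\le\kappa\sigma/3$, and put
\[
b=\frac{\kappa\sigma r}{9\sqrt{m_*}\,(1+LC_P)},\qquad t=\frac{4L}\sigma .
\]
None of these numbers depends on the meshes. Our only condition on the coarse space, assumed from now on, is
\begin{equation}\label{eq:H}
L\eta_0\le b/2 .
\end{equation}
It implies $L\eta_0\le\kappa\sigma r/3$ and $tLC_P\eta_0\le\frac14$.

We call $z\in X_0$ a \emph{center} if $\|z\|\le\rho+1$ and $\|\Pi R(z)\|\le\kappa\sigma r/3$. Let $x_*\in\cS$ with $\|x_*\|\le\rho$. Every $z\in X_0$ with $\|z-x_*\|\le b$ is a center, since $\|R(z)\|\le(1+LC_P)b$. Such points exist, because \eqref{eq:K2} gives
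\begin{equation}\label{eq:near}
\|x_*-\Pi x_*\|=\|(I-\Pi)K(x_*)\|\le b/2 .
\end{equation}

Fix a center $z$. Let $\phi_1,\dots,\phi_m$ be orthonormal eigenvectors of the self-adjoint operator $J_0=\Pi R'(z)|_{X_0}$ for all its eigenvalues in $(-\sigma,\sigma)$. The case $m=0$ is allowed. Define
\[
\Lambda y=(\langle y,\phi_i\rangle)_{i=1}^m,\qquad \Lambda^*\xi=\sum_i\xi_i\phi_i,\qquad J=J_0+\Lambda^*\Lambda\ \text{ on }X_0 .
\]
The small eigenvalues are shifted by one, so $\|J^{-1}\|\le1/\sigma$. For $y$ in the span of the $\phi_i$ we have $\|y\|\le\|J_0y\|+\|K'(z)y\|\le\frac12\|y\|+L\|y\|_0$. Hence $m\le m_*$.

For a parameter $\xi$ with $m$ components, define
\begin{align}
c_\xi(x)&=\Pi R(x)-J^{-1}\big[\Pi R(x)+\Lambda^*(\Lambda(x-z)-\xi)\big]\in X_0,\label{eq:c}\\
\Phi_\xi(x)&=K(x)+c_\xi(x).\notag
\end{align}
Separating the components in $X_0$ and $X_0^\perp$ shows that, for $x\in X_k$,
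\begin{equation}\label{eq:fix}
x=P_k\Phi_\xi(x)\iff P_kR(x)+\Lambda^*(\Lambda(x-z)-\xi)=0 .
\end{equation}
This also holds for $k=\infty$, with $X_\infty=X$ and $P_\infty=I$. Let
\[
B=\{x:\|x-z\|\le r\},\qquad D=\{\xi:\max_i|\xi_i|<3b\},\qquad Q=[-b,b]^m .
\]
Under A2 the sets $B$ and $D$ are taken complex, and otherwise real. If $m=0$, then $D=Q$ is a single point. We shall use the auxiliary norm
\[
\|y\|_*=\|\Pi y\|+t\|(I-\Pi)y\|_0,
\]
which satisfies $\|y\|_0\le C_P\|y\|_*$ and $|\Lambda y|\le\|y\|_*\le C\|y\|$.

\begin{lemma}\label{lem:con}
For $\xi\in D$, $x,x'\in B$ and $0\le k\le\infty$,
\begin{gather}
\|\Phi_\xi(x)-\Phi_\xi(x')\|\le\kappa\|x-x'\|,\qquad \|\Phi_\xi(x)-z\|\le2\kappa r,\label{eq:con1}\\
\|P_k(\Phi_\xi(x)-\Phi_\xi(x'))\|_*\le\tfrac12\|x-x'\|_* .\label{eq:con2}
\end{gather}
\end{lemma}
\begin{proof}
Write $y=y_0+w$ with $y_0=\Pi y$. Since $\Lambda w=0$,
\[
\Pi R'(x)y+\Lambda^*\Lambda y=Jy_0-\Pi(K'(x)-K'(z))y_0-\Pi K'(x)w .
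\]
Therefore
\[
\Phi_\xi'(x)y=(I-\Pi)K'(x)y+J^{-1}\Pi\big[(K'(x)-K'(z))y_0+K'(x)w\big].
\]
By \eqref{eq:K1}, the second term satisfies
\begin{equation}\label{eq:coarse}
\|\Pi\Phi_\xi'(x)y\|\le\tfrac\kappa3\|y_0\|+\tfrac L\sigma\|w\|_0 .
\end{equation}
With \eqref{eq:AN} and \eqref{eq:K2} we obtain
\[
\|\Phi_\xi'(x)y\|\le\big(L\eta_0+\tfrac\kappa3+\tfrac{L\eta_0}\sigma\big)\|y\|\le\kappa\|y\| .
\]
The right-hand side of \eqref{eq:coarse} is also at most $\frac14\|y\|_*$, and
\[
t\|(P_k-\Pi)K'(x)y\|_0\le t\eta_0L\|y\|_0\le\tfrac14\|y\|_* .
\]
Integration along segments in $B$ proves both Lipschitz bounds. Finally,
\[
\Phi_\xi(z)-z=(I-\Pi)K(z)-J^{-1}(\Pi R(z)-\Lambda^*\xi)
\]
has norm at most $L\eta_0+\kappa r/3+3b\sqrt m/\sigma\le\kappa r$. This gives the second bound in \eqref{eq:con1}.
\end{proof}

Thus $\Phi_\xi$ has a unique fixed point $x(\xi)$ in $B$. For $k\ge1$, the map $P_k\Phi_\xi$ has a unique fixed point $\bar x_k(\xi)$ in $B\cap X_k$. These points are real for real $\xi$. Under A2 they are holomorphic in $D$, being uniform limits of the Picard iterates that start at $z$. The \emph{reduced map} is
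\[
g(\xi)=\Lambda(x(\xi)-z)-\xi .
\]
Let $\delta_k$, $k\ge0$, be positive numbers with
\begin{equation}\label{eq:delta}
\sup_{\xi\in D}\|(I-P_k)x(\xi)\|\le\delta_k,\qquad \delta_k\le\beta\delta_{k+1}.
\end{equation}
Since $x(\xi)-K(x(\xi))\in X_0$, the choice $\delta_k=L\eta_k$ is always possible.

\begin{lemma}\label{lem:red}
Let $\xi,\xi'\in D$ and $k\ge1$.
\begin{enumerate}
\item[(a)] $\|x(\xi)-\bar x_k(\xi)\|\le2\delta_k$ and $\|x(\xi)-\bar x_k(\xi)\|_*\le2t\eta_k\delta_k$.
\item[(b)] $\|x(\xi)-x(\xi')\|\le\frac4{3\sigma}|\xi-\xi'|$ and $|g(\xi)-g(\xi')|\le\frac2\sigma|\xi-\xi'|$.
\item[(c)] $\|R(x(\xi))\|=|g(\xi)|$. If $x_*\in\cS$ and $\|x_*-z\|\le b$, then $\xi_*=\Lambda(x_*-z)$ lies in $Q$, $x(\xi_*)=x_*$ and $g(\xi_*)=0$.
\item[(d)] If, in addition, $\|R'(x_*)y\|\ge2\sigma\|y\|$ for all $y\perp\ker R'(x_*)$, then $m\le\dim\ker R'(x_*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Omitting $\xi$, we have $x-\bar x_k=(I-P_k)x+P_k(\Phi(x)-\Phi(\bar x_k))$. By \eqref{eq:AN}, $\|(I-P_k)x\|_*\le t\eta_k\delta_k$. Lemma \ref{lem:con} now gives (a).

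Part (b) follows from $\Phi_\xi-\Phi_{\xi'}=J^{-1}\Lambda^*(\xi-\xi')$, $\kappa\le\frac14$ and $\sigma\le\frac12$. Part (c) follows from \eqref{eq:fix} and the uniqueness of the fixed point.

For (d), let $y\ne0$ lie in the span of the $\phi_i$. Then
\[
\|R'(x_*)y\|\le\|J_0y\|+(L\eta_0+\omega(r))\|y\|<2\sigma\|y\| .
\]
So no such $y$ is orthogonal to the kernel.
\end{proof}

For each eigenpair, the hypothesis of (d) holds once $\sigma$ is small enough, since $K'(x_*)$ is compact.

\subsection{One correction step}

The linear problems are solved by a nested iteration that runs from fine to coarse.

\begin{algorithm}[Descending sweep]\label{alg:sweep}
Given $k\ge1$, $\chi\in V_k'$ and $u\in V_k$, set $w=u$. For $j=k,k-1,\dots,0$, consider the problem of finding $v_j\in V_j$ with
\[
a(v_j,v)=\chi(v)-a(w,v)\qquad\forall v\in V_j .
\]
If $j\ge1$, apply $k-j+1$ cycles to it, starting from zero. If $j=0$, solve it exactly. In either case add the result to $w$. Return $u^+=w$.
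\end{algorithm}

\begin{lemma}\label{lem:sweep}
Let $\wh u=P_kT\chi$ and $C_S=\sum_{i\ge1}\beta^i\theta^{i(i+1)/2}$. Then $P_0(\wh u-u^+)=0$ and
\[
\|\wh u-u^+\|_a\le\theta\|\wh u-u\|_a,\qquad \|\wh u-u^+\|_0\le C_S\eta_k\|\wh u-u\|_a .
\]
\end{lemma}
\begin{proof}
Let $e=\wh u-w$ be the current error. Stage $j\ge1$ reduces $\|P_je\|_a$ at least by the factor $\theta^{k-j+1}$, and stage $0$ makes $P_0e$ zero. For $i\ge j$, stage $j$ leaves $(P_i-P_j)e$ unchanged, so by orthogonality it does not increase $\|P_ie\|_a$. Since $\|P_{j-1}e\|_a\le\|P_je\|_a$, downward induction gives
\[
\|P_je\|_a\le\theta^{1+2+\dots+(k-j+1)}\|\wh u-u\|_a
\]
after stage $j$, and hence also at the end. The case $j=k$ is the first estimate. For the final error, \eqref{eq:AN} and \eqref{eq:eta} yield
\[
\|e\|_0\le\sum_{j=1}^k\|(P_j-P_{j-1})e\|_0\le\eta_k\sum_{j=1}^k\beta^{k-j+1}\|P_je\|_a ,
\]
which proves the second estimate.
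\end{proof}

\begin{algorithm}[One correction step]\label{alg:corr}
Let $\xi\in Q$ and $x=(\lambda,u)\in X_k$.
\begin{enumerate}
\item Compute $(c_\lambda,c_u)=c_\xi(x)$ from \eqref{eq:c}, and set $\lambda^+=\lambda+\frac12((u,u)-1)+c_\lambda$.
\item Obtain $u^+$ from Algorithm \ref{alg:sweep} with initial value $u$ and
\[
\chi(v)=(\lambda u-F(u),v)+a(c_u,v).
\]
\end{enumerate}
Return $x^+=(\lambda^+,u^+)$.
\end{algorithm}

The first step needs only linear solves in the coarse space. We measure errors in the level-dependent norm
\[
\|y\|_{(k)}=\|y\|+\frac{\varepsilon}{\eta_k}\|y\|_*,\qquad \varepsilon=\frac{\kappa}{2tC_S}.
\]
By \eqref{eq:eta}, $\|y\|_{(k+1)}\le\beta\|y\|_{(k)}$.

\begin{theorem}\label{thm:corr}
Assume A1, S and \eqref{eq:H}, and let $z$ be a center. If $x\in B\cap X_k$, then $x^+\in B\cap X_k$ and
\[
\|x^+-\bar x_k(\xi)\|_{(k)}\le\gamma\|x-\bar x_k(\xi)\|_{(k)},\qquad \gamma=\frac{3+\theta}4 .
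\]
\end{theorem}
\begin{proof}
An exact solve in the second step would produce $\wh x=P_k\Phi_\xi(x)$. By Lemma \ref{lem:sweep},
\[
\|x^+-\wh x\|\le\theta\|x-\wh x\|,\qquad \|x^+-\wh x\|_*\le tC_S\eta_k\|x-\wh x\| .
\]
Since $\|\wh x-z\|\le2\kappa r$, we get $\|x^+-z\|\le\theta(r+2\kappa r)+2\kappa r\le r$.

Put $e=x-\bar x_k$ and $e^+=x^+-\bar x_k$. Lemma \ref{lem:con} gives $\|\wh x-\bar x_k\|\le\kappa\|e\|$ and $\|\wh x-\bar x_k\|_*\le\frac12\|e\|_*$. In particular $\|x-\wh x\|\le(1+\kappa)\|e\|$. Therefore
\[
\|e^+\|\le(\theta+2\kappa)\|e\|,\qquad \|e^+\|_*\le2tC_S\eta_k\|e\|+\tfrac12\|e\|_* .
\]
Add $\varepsilon/\eta_k$ times the second inequality to the first, and use $\theta+3\kappa=\gamma\ge\frac12$.
\end{proof}

\subsection{Full multigrid method}

\begin{algorithm}[Full multigrid scheme]\label{alg:fmg}
Let $\xi\in Q$ and let $p\ge1$ be an integer. Set $x_0(\xi)=z$. For $k=1,\dots,n$, obtain $x_k(\xi)=(\lambda_k,u_k)$ from $x_{k-1}(\xi)$ by
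\[
p_k=p+(n-k)^2
\]
applications of Algorithm \ref{alg:corr} on level $k$.
\end{algorithm}

\begin{theorem}\label{thm:fmg}
Assume A1, S and \eqref{eq:H}, and let $z$ be a center. For all $p\ge1$, $\xi\in Q$ and $1\le k\le n$,
\begin{equation}\label{eq:level}
\|x_k(\xi)-\bar x_k(\xi)\|_{(k)}\le C\gamma^{p_k}\delta_k .
\end{equation}
In particular, let $x_*=(\lambda_*,u_*)$ be a nondegenerate eigenpair with $\|x_*\|\le\rho$, $2\sigma\|R'(x_*)^{-1}\|\le1$ and $\|z-x_*\|\le b$. Then $m=0$, $\bar x_n=(\bar\lambda_n,\bar u_n)$ is the only finite element eigenpair on level $n$ in $B$, and
\begin{align}
\|\bar u_n-u_n\|_a&\le C\gamma^p\delta_n,\label{eq:main1}\\
|\bar\lambda_n-\lambda_n|+\|\bar u_n-u_n\|_0&\le C\gamma^p\eta_n\delta_n .\label{eq:main2}
\end{align}
Without the factor $\gamma^p$, these bounds also hold with $x_*$ in place of $\bar x_n$.
\end{theorem}
\begin{proof}
Set $\bar x_0(\xi)=z$. For $\xi\in D$ and $k\ge0$ we have
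\begin{equation}\label{eq:disc}
\|x(\xi)-\bar x_k(\xi)\|_{(k)}\le C\delta_k .
\end{equation}
For $k\ge1$ this is Lemma \ref{lem:red}(a). For $k=0$ it holds because $x(\xi)\in B$ and $C$ may depend on $\eta_0$ and $\delta_0$. Consequently,
\begin{equation}\label{eq:diff}
\|\bar x_k(\xi)-\bar x_{k-1}(\xi)\|_{(k)}\le C\delta_k,\qquad \xi\in D,\quad k\ge1 .
\end{equation}

Let $a_k=\|x_k-\bar x_k\|_{(k)}/\delta_k$, so that $a_0=0$. By Theorem \ref{thm:corr}, all iterates stay in $B$ and $a_k\le\gamma^{p_k}(\beta^2a_{k-1}+C)$. Since $p_j\ge(k-j)^2$ for $j<k$, it follows that
\[
a_k\le C\sum_{j=1}^k\beta^{2(k-j)}\gamma^{p_j+\dots+p_k}\le C\gamma^{p_k}\sum_{i\ge0}\beta^{2i}\gamma^{i^2}.
\]
The series converges for every $\gamma<1$, which proves \eqref{eq:level}.

In the nondegenerate case, Lemma \ref{lem:red}(c) and (d) give $m=0$ and $x(\xi)=x_*$. By \eqref{eq:fix}, the fixed point equation for $\bar x_n$ is the finite element eigenvalue problem. The estimates follow from \eqref{eq:level} and \eqref{eq:disc}, since $\|y\|_0\le C\eta_n\|y\|_{(n)}$.
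\end{proof}

\begin{remark}
For $m=0$, $\delta_k$ only has to bound the best approximation error of $u_*$, as in \cite{JXXX}. Thus \eqref{eq:main2} replaces the coarse factor $\eta_0$ of \cite[Theorem 3.2]{JXXX} by $\eta_n$, and $p=1$ is always allowed. If $z$ is an exact coarse eigenpair, the proof of Lemma \ref{lem:red}(a) applies to $k=0$ as well. The constants in \eqref{eq:main1} and \eqref{eq:main2} are then independent of the coarse space.
\end{remark}

\subsection{Degenerate eigenpairs and the global search}\label{sec:deg}

From now on we assume A2 and take $p=1$ and $\delta_k=L\eta_k$. When $m>0$, the zeros of $g$ may be arbitrarily degenerate. We therefore approximate $g$ on all of $Q$. To approximate energies, we use
\begin{equation}\label{eq:cE}
\cE(x)=\tfrac\lambda2+\cF(u)-\tfrac12(F(u),u)=\cL(x)-\tfrac12\langle R(x),(0,u)\rangle ,
\end{equation}
which equals $E(u)$ on $\cS$. Its derivative in the direction $(\mu,w)$ is $\frac12[\mu+(F(u),w)-\cF''(u)(w,u)]$. Hence
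\begin{equation}\label{eq:Elip}
|\cE(x)-\cE(x')|\le C\|x-x'\|_0,\qquad x,x'\in B .
\end{equation}

Let $I_q$ be tensor product interpolation on $Q$ at $(q+1)^m$ Chebyshev nodes. Its Lebesgue constant is at most $(q+1)^m$. If $y$ is holomorphic in $D$ with values in a Banach space, then
\begin{equation}\label{eq:int}
\sup_Q\|y-I_qy\|\le C(q+1)^m3^{-q}\sup_D\|y\| ,
\end{equation}
with $C$ depending only on $m$. Indeed, by Cauchy's estimates the Taylor polynomial of degree $q$ in each variable has error at most $m(3/2)^m3^{-q}\sup_D\|y\|$ on $Q$, and $I_q$ reproduces this polynomial.

\begin{algorithm}[Multilevel interpolation]\label{alg:int}
For each $k=1,\dots,n$ and each node $\xi$ of $I_{p_k}$, run Algorithm \ref{alg:fmg} and stop it after level $k$. Define the polynomials
\begin{gather*}
\wt x=(\wt\lambda,\wt u)=z+\sum_{k=1}^nI_{p_k}[x_k-x_{k-1}],\qquad \wt g(\xi)=\Lambda(\wt x(\xi)-z)-\xi,\\
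\wt\cE=\cE(z)+\sum_{k=1}^nI_{p_k}[\cE(x_k)-\cE(x_{k-1})].
\end{gather*}
\end{algorithm}

\begin{theorem}\label{thm:int}
Assume A1, A2, S and \eqref{eq:H}, and let $z$ be a center. For all $\xi\in Q$,
\begin{gather*}
\|\wt x(\xi)-x(\xi)\|\le C\eta_n,\\
\|\wt x(\xi)-x(\xi)\|_0+|\wt g(\xi)-g(\xi)|+|\wt\cE(\xi)-\cE(x(\xi))|\le C\eta_n^2 .
\end{gather*}
\end{theorem}
\begin{proof}
Put $\Delta_k=\bar x_k-\bar x_{k-1}$ and $e_k=x_k-\bar x_k$, with $e_0=0$. Then
\begin{equation}\label{eq:split}
\wt x-\bar x_n=\sum_{k=1}^n(I_{p_k}-I)\Delta_k+\sum_{k=1}^nI_{p_k}(e_k-e_{k-1}).
\end{equation}
The function $\Delta_k$ is holomorphic in $D$. By \eqref{eq:diff}, \eqref{eq:level} and $p_{k-1}\ge p_k$,
\[
\sup_D\|\Delta_k\|_{(n)}\le C\beta^{2(n-k)}\eta_n,\qquad \sup_Q\|e_k-e_{k-1}\|_{(n)}\le C\gamma^{p_k}\beta^{2(n-k)}\eta_n .
\]
Apply \eqref{eq:int} to the first sum in \eqref{eq:split} and the Lebesgue bound to the second. With $i=n-k$ this gives
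\[
\sup_Q\|\wt x-\bar x_n\|_{(n)}\le C\eta_n\sum_{i\ge0}(2+i^2)^m\beta^{2i}\big(3^{-i^2}+\gamma^{i^2}\big)\le C\eta_n .
\]
By \eqref{eq:disc}, $\sup_Q\|\wt x-x\|_{(n)}\le C\eta_n$. This proves the bounds for $\wt x$, and also the bound for $\wt g$, because $|\Lambda y|\le\|y\|_*$.

By \eqref{eq:Elip}, $\eta_n^{-1}|\cE(x)-\cE(x')|\le C\|x-x'\|_{(n)}$ on $B$. So the same argument applies to $\cE(x_k)$ and the holomorphic functions $\cE(\bar x_k)$, in the norm $\eta_n^{-1}|\cdot|$.
\end{proof}

No further fine grid computation is needed to solve the reduced equation. We use two known results.
\begin{enumerate}
\item[(R)] (Renegar \cite{Ren}; see also \cite[Chapter 13]{BPR}.) Fix $m$ and a cube $Q\subset\R^m$. Given a real polynomial $P$ of degree at most $q$ and $\epsilon\in(0,1)$, one can compute a finite set that has a point within distance $\epsilon$ of each connected component of $\{\xi\in Q:P(\xi)\le0\}$. The number of arithmetic operations and comparisons is bounded by a polynomial in $q$ and $\log(1/\epsilon)$.
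\item[(L)] (\L ojasiewicz; see \cite[Sections 2 and 6]{BM}.) Let $g$ be real analytic near $Q$. Then $Z=\{\xi\in Q:g(\xi)=0\}$ has finitely many connected components. If $Z\neq\emptyset$, then $\operatorname{dist}(\xi,Z)\le C|g(\xi)|^\alpha$ on $Q$ for some $\alpha\in(0,1]$. Near a critical point $\xi_*$ of a real analytic function $\ell$, one has $|\ell(\xi)-\ell(\xi_*)|^\vartheta\le C|\nabla\ell(\xi)|$ for some $\vartheta\in(0,1)$.
\end{enumerate}

\begin{algorithm}[Global search]\label{alg:all}
Choose a finite $b/2$-net of $\{z\in X_0:\|z\|\le\rho\}$, independent of $n$, and keep those points that are centers. Let $\tau=C_0\eta_n^2$, where $C_0$ is any fixed number at least as large as the constant of Theorem \ref{thm:int} for these centers. For each center $z$:
\begin{enumerate}
\item Run Algorithm \ref{alg:int}.
\item Apply (R) with $\epsilon=\sigma\tau/2$ to $Z_\tau=\{\xi\in Q:|\wt g(\xi)|^2\le\tau^2\}$, and project the resulting points onto $Q$. If $m=0$, take the single point of $Q$.
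\item For each of these points with $|\wt g(\xi)|\le4\tau$, add the \emph{entry} $(z,\xi,\wt\lambda(\xi),\wt\cE(\xi))$ to the output list. It represents the approximate eigenpair $\wt x(\xi)$.
\end{enumerate}
\end{algorithm}

A connected component $\cC$ of $\cS$ is called \emph{Morse--Bott} if, near each point of $\cC$, the set $\cS$ is a $C^1$ submanifold of $X$ whose tangent space at each point $y$ is $\ker R'(y)$. A nondegenerate eigenpair is such a component, of dimension zero.

\begin{theorem}\label{thm:all}
Assume A1, A2, S and \eqref{eq:H}. There are $\alpha\in(0,1]$, $C$ and $n_0$ such that, for $n\ge n_0$, one can assign to each entry of Algorithm \ref{alg:all} an eigenpair $x_*=(\lambda_*,u_*)\in\cS$ with the following properties.
\begin{enumerate}
\item[(i)] With $(\wt\lambda,\wt u)=\wt x(\xi)$,
\begin{align}
|E(u_*)-\wt\cE(\xi)|+\big|E(u_*)-E(\wt u/\|\wt u\|_0)\big|&\le C\eta_n^2,\label{eq:all1}\\
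\|u_*-\wt u\|_a&\le C(\eta_n+\eta_n^{2\alpha}),\label{eq:all2}\\
|\lambda_*-\wt\lambda|+\|u_*-\wt u\|_0&\le C\eta_n^{2\alpha}.\label{eq:all3}
\end{align}
\item[(ii)] For every $y\in\cS$ with $\|y\|\le\rho$, some assigned eigenpair lies in the same connected component of $\cS$ as $y$ and has the same energy.
\item[(iii)] If $x_*$ lies in a Morse--Bott component, then \eqref{eq:all2} and \eqref{eq:all3} hold with $\alpha=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many centers, so we may argue for each one separately. The case $m=0$ is included by reading $Q$ as a point and $g$ as zero. By Theorem \ref{thm:int}, $|\wt g-g|\le\tau$ on $Q$. Hence
\begin{equation}\label{eq:sub}
Z\subset Z_\tau\subset\{|g|\le2\tau\},\qquad |g(\xi)|\le5\tau\ \text{ for every entry}.
\end{equation}
If $Z$ is empty, then $|g|$ is bounded below on $Q$, and this center produces no entry for large $n$. Otherwise let $Z_1,\dots,Z_s$ be the components of $Z$. They are compact and at positive distance from each other.

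\emph{Proof of (i).} For an entry $\xi$, let $\xi_*$ be a nearest point of $Z$, say $\xi_*\in Z_j$, and assign $x_*=x(\xi_*)$. It is an eigenpair by Lemma \ref{lem:red}(c). By (L) and Lemma \ref{lem:red}(b),
\begin{equation}\label{eq:holder}
\|x_*-x(\xi)\|\le C|\xi_*-\xi|\le C\tau^\alpha .
\end{equation}
Together with Theorem \ref{thm:int}, this proves \eqref{eq:all2} and \eqref{eq:all3}.

The function $\ell(\xi)=\cL(x(\xi))$ is real analytic near $Q$, and $\partial_i\ell=\langle R(x(\xi)),\partial_ix(\xi)\rangle$. Lemma \ref{lem:red}(b) and (c) give $|\nabla\ell|\le C|g|$. So each $\xi'\in Z$ is a critical point of $\ell$, and near it (L) yields
\[
|\ell(\xi)-\ell(\xi')|\le|\ell(\xi)-\ell(\xi')|^\vartheta\le C|g(\xi)| .
\]
It follows that $\ell$ is locally constant on $Z$, so it has a constant value $\ell_j$ on $Z_j$. This value is the energy of every eigenpair in $x(Z_j)$. By compactness, $|\ell-\ell_j|\le C|g|$ in a fixed neighborhood of $Z_j$. For large $n$ the entry lies in this neighborhood, whence
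\begin{equation}\label{eq:ell}
|\ell(\xi)-E(u_*)|\le C\tau .
\end{equation}
By \eqref{eq:cE}, $|\cE(x(\xi))-\ell(\xi)|\le C|g(\xi)|\le C\tau$. With Theorem \ref{thm:int}, this bounds the first term in \eqref{eq:all1}.

For the second term, note that the scalar component of $R(x(\xi))$ has modulus at most $5\tau$. Theorem \ref{thm:int} therefore gives $|\|\wt u\|_0-1|\le C\tau$. So $x^\circ=(\wt\lambda,\wt u/\|\wt u\|_0)$ satisfies $\|x^\circ-x(\xi)\|\le C\eta_n$. Since $\cL(x^\circ)=E(\wt u/\|\wt u\|_0)$, Taylor's formula gives
\[
\big|E(\wt u/\|\wt u\|_0)-\ell(\xi)\big|\le|g(\xi)|\,\|x^\circ-x(\xi)\|+C\|x^\circ-x(\xi)\|^2\le C\eta_n^2 .
\]
Combining this with \eqref{eq:ell} completes the proof of \eqref{eq:all1}.

\emph{Proof of (ii).} By \eqref{eq:near}, some point $z$ of the net satisfies $\|z-y\|\le b$, and this point is a center. By Lemma \ref{lem:red}(c), $y=x(\xi_y)$ with $\xi_y\in Z_j$ for some $j$. Let $Y$ be the component of $Z_\tau$ that contains $\xi_y$. By \eqref{eq:sub} and (L), $Y$ lies within distance $C\tau^\alpha$ of $Z$. Being connected, it lies within that distance of $Z_j$ for large $n$.

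Step 2 produces $\xi\in Q$ with $\operatorname{dist}(\xi,Y)\le\sigma\tau/2$. Lemma \ref{lem:red}(b) gives $|g(\xi)|\le3\tau$, so $|\wt g(\xi)|\le4\tau$ and $\xi$ is listed. For large $n$, its nearest point in $Z$ belongs to $Z_j$. Thus the assigned eigenpair lies in $x(Z_j)$, which is a connected subset of $\cS$ that contains $y$ and has constant energy.

\emph{Proof of (iii).} Suppose that $x(Z_j)$ lies in a Morse--Bott component $\cC$. Fix $y_0\in x(Z_j)$. Near $y_0$, the set $\cS$ is a finite-dimensional manifold. So each real $x$ close to $y_0$ has a nearest point $y\in\cS$, which lies in $\cC$ and satisfies $x-y\perp\ker R'(y)$.

The operator $R'(y)$ is self-adjoint and Fredholm, depends continuously on $y$, and has a kernel of constant dimension. Its nonzero spectrum is therefore bounded away from zero, uniformly for $y\in\cC$ near $y_0$. Hence, for some $c>0$ and all $x$ close enough to $y_0$,
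\[
\|R(x)\|\ge\big(c-\omega(\|x-y\|)\big)\|x-y\|\ge\tfrac c2\|x-y\| .
\]
By compactness, a bound of this form holds in a neighborhood of $x(Z_j)$. For large $n$ it applies to $x(\xi)$, by \eqref{eq:holder}, and gives $y\in\cC$ with $\|y-x(\xi)\|\le C\tau$. We assign this $y$ to the entry instead. Theorem \ref{thm:int} then gives \eqref{eq:all2} and \eqref{eq:all3} with $\alpha=1$. Since $\cC$ is a connected $C^1$ manifold of critical points of $\cL$, the energy is constant on it. So \eqref{eq:all1} and (ii) are unaffected.
\end{proof}

\begin{corollary}\label{cor:gs}
Under the assumptions of Theorem \ref{thm:all}, suppose that $E$ attains its minimum $E_{\min}$ on $\{\|u\|_0=1\}$ at an eigenpair of norm at most $\rho$. For $n\ge n_0$, the entry with the smallest value $\wt\cE(\xi)$ satisfies
\[
0\le E(\wt u/\|\wt u\|_0)-E_{\min}\le C\eta_n^2 .
\]
\end{corollary}
\begin{proof}
By (ii) and \eqref{eq:all1}, the smallest value is at most $E_{\min}+C\eta_n^2$. Now apply \eqref{eq:all1} to the entry that attains it.
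\end{proof}

\begin{remark}
The list samples each component, but the polynomial $\wt x$ contains more information. By Lemma \ref{lem:red}(c) and Theorem \ref{thm:int}, \emph{every} eigenpair of norm at most $\rho$ is approximated by $\wt x(\xi)$ for some center and some $\xi\in Z_\tau$. The errors are $C\eta_n$ in $\|\cdot\|$ and $C\eta_n^2$ in $\|\cdot\|_0$, regardless of degeneracy. Moreover, $\sigma=\frac12$ is allowed in Theorem \ref{thm:all}. With this choice, condition \eqref{eq:H} involves no spectral gap.
\end{remark}

\subsection{Estimate of the computational work}

We count exact arithmetic operations and comparisons. The Chebyshev nodes are regarded as given. The net, the spectral decompositions of $J_0$ and the coarse factorizations form a setup whose cost does not depend on $n$.

\medskip\noindent\textbf{Assumption W.} We have $N_0\ge1$ and $N_j\le C2^{j-k}N_k$ for $j\le k$. Each of the following costs $\mathcal O(N_k)$ operations: a call of $MG_k$, a product with the stiffness or mass matrix on $V_k$, a transfer between levels $k-1$ and $k$, and the evaluation of $\cF(u)$ and of the load vector of $F(u)$ for $u\in V_k$.

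\begin{theorem}\label{thm:work}
Under Assumption W, Algorithm \ref{alg:fmg} needs $\mathcal O(pN_n)$ operations, and Algorithms \ref{alg:int} and \ref{alg:all} need $\mathcal O(N_n)$ operations. The list has $(\log N_n)^{\mathcal O(1)}$ entries. The eigenfunction $\wt u(\xi)$ of any one entry can be formed with $\mathcal O(N_n)$ further operations.
\end{theorem}
\begin{proof}
In a sweep, the residual is restricted level by level, and the corrections are summed in one final upward pass. Its cost is at most $C\sum_{j\le k}(k-j+1)N_j\le CN_k$. The coarse solves have fixed size, so a correction step also costs $\mathcal O(N_k)$. Algorithm \ref{alg:fmg}, stopped after level $k$, therefore costs at most
\[
C\sum_{j\le k}\big(p+(n-j)^2\big)2^{j-k}N_k\le Cp_kN_k .
\]
For $k=n$ this is the first claim. The runs in Algorithm \ref{alg:int} cost at most
\[
C\sum_{k=1}^n(p_k+1)^mp_kN_k\le CN_n\sum_{i\ge0}(2+i^2)^{m+1}2^{-i}\le CN_n .
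\]
The same sum bounds the cost of forming $\wt u(\xi)$ from the stored nodal values by successive prolongation.

The polynomials $\wt g$, $\wt\lambda$ and $\wt\cE$ have degree at most $n^2$ in each of at most $m_*$ variables. Also $\log(1/\tau)\le Cn$ by \eqref{eq:eta}. Thus computing their coefficients, applying (R) and evaluating them at the resulting points takes $n^{\mathcal O(1)}$ operations. Finally, $n=\mathcal O(\log N_n)$, and the number of centers is independent of $n$.
\end{proof}

\section{Examples}

In this section $\Omega$ is convex, $\mathcal A=I$, and the $V_k$ are linear finite element spaces on uniformly refined meshes. Then $\eta_k=Ch_k$, and the V-cycle satisfies Assumption S. The integrals in Assumption W can be evaluated exactly when $F$ is a polynomial with polynomial coefficients.

\begin{example}
Let $M=1$ and $F(u)=Wu+\zeta|u|^\nu u$, with $W\in L^3(\Omega)$, $\zeta\in\R$ and $0<\nu\le2$. The map $u\mapsto W+\zeta(\nu+1)|u|^\nu$ from $V\subset L^6$ to $L^3$ is bounded and uniformly continuous on bounded sets. H\"older's inequality gives A1. For $\nu=2$, the functional $\cF$ is a polynomial and A2 holds too.

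The examples of \cite{JXXX} have $\nu=2$ and $\zeta>0$. For the ground state, $\lambda$ is then the lowest eigenvalue of $A_u=-\Delta+W+\zeta u^2$, and it is simple \cite{CCM}. An element $(\mu,w)$ of $\ker R'(x)$ satisfies
\[
(u,w)=0,\qquad (A_u-\lambda)w+2\zeta u^2w=\mu u .
\]
Testing with $w$ gives $w=0$, and then $\mu=0$. So the ground state is nondegenerate, and Theorem \ref{thm:fmg} gives eigenvalue and $L^2$ errors $\mathcal O(h_n^2)$. Theorem \ref{thm:all} also covers the excited states, for either sign of $\zeta$ and at bifurcation points.
\end{example}

\begin{example}
For the rotating GPE, take $M=2$ and identify $u$ with $u_1+\mathrm iu_2$. Let
\[
\cF(u)=\int_\Omega\Big(\tfrac12W|u|^2+\tfrac\zeta4|u|^4-\tfrac\varpi2\operatorname{Re}(\bar u\,L_3u)\Big),
\]
where $W\in L^3(\Omega)$, $\zeta\ge0$, $\varpi\in\R$ and $L_3$ is the angular momentum operator. This first order operator is symmetric and bounded from $V$ to $L^2$, and $\cF$ is a polynomial in $(u_1,u_2)$. Hence A1 and A2 hold. Because of phase invariance, no eigenpair is isolated.

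On the unit sphere of $L^2$ we have $E(u)\ge\frac12\|u\|_a^2-C\|u\|_a$. Minimizers exist, and comparison with any trial function bounds $\|u\|_a$ and $\lambda=a(u,u)+(F(u),u)$. This provides a suitable $\rho$. Under \eqref{eq:H} and Assumption W, Corollary \ref{cor:gs} and Theorem \ref{thm:work} give, for large $n$, a normalized function whose energy is within $\mathcal O(h_n^2)$ of the global minimum. The work is $\mathcal O(N_n)$, for any fixed rotation frequency $\varpi$ and with no assumption on the set of minimizers.
\end{example}

\section{Concluding remarks}

The method computes a nondegenerate eigenpair with linear work and with the finite element orders in the energy norm, in $L^2$ and in the eigenvalue. For holomorphic nonlinearities, linear work also suffices to locate all components of eigenpairs in a given ball, with their energies to second order.

The results have several limitations. The coarse space must satisfy \eqref{eq:H}, and A1 requires differentiability, which is not among the hypotheses of \cite{JXXX}. Outside the Morse--Bott case, we do not determine the exponent $\alpha$ or claim that \eqref{eq:all2} and \eqref{eq:all3} are sharp. The list may contain repetitions, and also approximations of eigenpairs slightly outside the ball.

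Algorithm \ref{alg:all} should be read as a complexity result. It uses bounds for the constants $L$, $\omega$ and $C_0$, its work constant grows rapidly with $m$, and the size of the net is exponential in $N_0$. If an approximate location of the wanted eigenpairs is known, one center suffices, and $m$ is controlled by Lemma \ref{lem:red}(d). Rounding errors, quadrature errors and numerical experiments are not considered here.

\end{document}
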